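# How Sufficient Can a Fair Representation Be? Worst-Case Bounds in the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair representation is useful to the extent that it supports the decisions later made from it. We compare one representation, independent of a sensitive attribute $A$, with the best demographic parity rule designed separately for each decision problem. The response $Y$ has $K$ classes, $A$ takes any finite number of values, utilities lie in $[0,1]$, and the distribution is known. When $K\ge 9$ is the square of a prime power, the worst-case loss of the best randomized representation is exactly $(\sqrt K-1)/(\sqrt K+1)$. For general $K$ it is $1-(2+o(1))K^{-1/2}$. These values do not change if $Y$ and $A$ are independent, the condition that Zhou, Ip and Huang (2025) propose for reconciling fairness with sufficiency. If $Y$ and $A$ are also independent given the predictors, the worst-case loss becomes $1-\Theta(K^{-1/3})$. The upper bounds come from concave maximization problems, and the lower bounds from finite geometries. The cube-root lower bound persists when $A$ is observed, and extends to representations that are only approximately fair.

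*Keywords: Comparison of experiments, conditional independence, deficiency, demographic parity, finite geometry.*

## 1 Introduction

Fair representation learning separates the protection of a sensitive attribute from the use of the data. The predictors $X$ are encoded once, in a form independent of the attribute $A$, and every decision computed from the code then satisfies demographic parity (Zemel et al., 2013). Without the fairness requirement, encoding need not cost anything, because a sufficient statistic serves all decision problems about the response $Y$ at once (Blackwell, 1953). It is natural to ask how much of this property survives.

Zhou, Ip and Huang (2025) introduced Fair Sufficient Representation Learning (FSRL), which seeks a Gaussian representation that is both fair and sufficient and then freezes it for downstream tasks. They attribute the conflict between the two goals to dependence between $Y$ and $A$. Their Theorem 1 is presented as showing that both goals can be met when $Y\perp A$, and its proof takes the existence of such a representation from that assumption. This step fails in general, since the Bayes classifier can be unfair even when $Y\perp A$ (Locatello et al., 2019). A weaker property would still justify freezing the representation, namely that it be nearly as useful as every other *fair* representation.

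For one fixed classification task, the cost of demographic parity is well understood (Zhao and Gordon, 2022; Xian et al., 2023), and passing through a randomized fair representation need not add to it (Agarwal and Deshpande, 2022). For many tasks, the closest results concern exact optimality. When the encoder observes $(Y,A)$, He et al. (2021) show that one signal independent of $A$ is best for all tasks if $Y$ is binary, and that this can fail with three classes. Strack and Yang (2024) characterize privacy-preserving signals, and Ercan (2026, Section 29) classifies when an encoder with access to the full data has a universally optimal release. Divol and Gaucher (2024) show that, when $A$ is unobserved, optimal fair binary classifiers for different costs need not be nested. Zhang (2026) studies unknown utilities under the different constraint of differential privacy. To our knowledge, the worst-case loss of a single fair representation, as a function of the number of classes, has not been determined in this literature.

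We study this loss at the population level, for $K$ classes, utilities in $[0,1]$ and an unrestricted finite number of groups. The table gives the worst-case loss of the best randomized fair representation. Here $q$ is a prime power.

| Assumptions | Special values of $K$ | As $K\to\infty$ |
|---|---|---|
| None, or only $Y\perp A$, or only $Y\perp A\mid X$ | exactly $\frac{q-1}{q+1}$ for $K=q^2\ge9$ | $1-(2+o(1))K^{-1/2}$ |
| Both $Y\perp A$ and $Y\perp A\mid X$ | between $1-\frac2q$ and $1-\frac1q$ for $K=q^3$ | $1-\Theta(K^{-1/3})$ |

Thus the hypothesis $Y\perp A$ alone brings no worst-case improvement. Together with conditional independence it changes the exponent, but the loss still tends to one. The lower bounds hold for every fair representation, so no change of objective function, dimension or network can avoid them. When $X$ has no atoms, the upper bounds hold for measurable deterministic Gaussian representations.

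Section 2 defines the loss. Section 3 constructs the representations, and Section 4 gives the lower bounds. Section 5 treats an observed attribute and approximate fairness. Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Framework

Let $P$ be the law of $(X,Y,A)$, where $X\in\mathbb R^p$, $Y\in[K]=\{1,\dots,K\}$, and $A$ takes finitely many values. Write $\pi(y)=P(Y=y)$, and $p_V(y)=P(Y=y\mid V)$ for a random variable $V$. Logarithms are natural.

### 2.1 Fairness

**Definition 1.** A *representation* is a random vector $Z$ that is a measurable function of $X$ and of noise independent of $(X,Y,A)$. It is *fair* if $Z\perp A$.

This includes the deterministic maps $R(X)$ used by FSRL. It also includes randomized decision rules, for which fairness is demographic parity.

### 2.2 Sufficiency

A *task* consists of a finite set $\mathcal D$ of decisions and a utility $u:[K]\times\mathcal D\to[0,1]$. The value of $Z$ for the task is
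$$U(Z,u)=\mathbb E\max_{k\in\mathcal D}\sum_y p_Z(y)u(y,k).$$
This is the expected utility of the best prediction function with input $Z$. If $Z$ is sufficient, meaning $X\perp Y\mid Z$, then $U(Z,u)=U(X,u)$ for every task.

### 2.3 Sufficiency among fair representations

Our benchmark is
$$U^*(u)=\sup_{Z\text{ fair}}U(Z,u)=\sup_D\mathbb E\,u(Y,D),$$
where $D$ ranges over fair $\mathcal D$-valued rules. It already includes the cost of fairness for the task $u$.

**Definition 2.** The *deficiency* of a fair representation, and the least deficiency under $P$, are
$$\delta(Z)=\sup_u\{U^*(u)-U(Z,u)\},\qquad \Delta(P)=\inf_{Z\text{ fair}}\delta(Z).$$

This is a prior-weighted form of the deficiency of Le Cam (1964), taken relative to all fair representations. A fair and sufficient representation has deficiency zero. We consider two conditions:
$$\text{(M)}\quad Y\perp A,\qquad\qquad\text{(C)}\quad Y\perp A\mid X.$$
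Condition (M) is the hypothesis of Theorem 1 of Zhou et al. (2025). Condition (C) holds if $A$ is a function of $X$, or if $Y$ and $A$ are generated from $X$ with independent noises. Even together they do not force $\Delta(P)=0$.

**Example 1.** Let $Y=(Y_1,Y_2)$ be uniform on $\{0,1\}^2$, let $A$ be independent of $Y$ and uniform on $\{1,2\}$, and let $X=(A,Y_A)$. In task $c\in\{0,1\}$, decision $k\in\{0,1\}$ succeeds if $Y_1=k$ or $Y_2=k\oplus c$. Reporting $Y_1$ in group 1 and $Y_2\oplus c$ in group 2 is fair and always succeeds.

For a fair $Z$, put $b_a=P(Y_a=1\mid A=a,Z)$. Given $Z$, the least failure probabilities in the two tasks are $(1-|b_1+b_2-1|)/4$ and $(1-|b_1-b_2|)/4$. Their sum is at least $1/4$, so $\Delta(P)\ge1/8$.

## 3 Construction of Representations

In this section we discard classes of probability zero, which only improves the bounds. For comparison, a constant representation guarantees the value $U^*(u)/K$.

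### 3.1 Population objective functions

Let $T$ range over fair $[K]$-valued representations, that is, fair randomized classifiers. Consider maximizing
$$\sum_{t,y}\pi(t)\,w(t,y)^2\log P(T=t,Y=y),\qquad
w(t,y)=\begin{cases}1,&t=y,\\ (\sqrt K+1)^{-1},&t\ne y.\end{cases}\tag{1}$$
The objective is concave in the conditional law of $T$ given $X$, and the fairness constraints are linear.

**Theorem 1.** *For every $P$, a maximizer $T$ of (1) exists and satisfies*
$$U(T,u)\ge\frac{2}{\sqrt K+1}\,U^*(u)^2\quad\text{for every task }u.$$
*In particular, $\delta(T)\le(\sqrt K-1)/(\sqrt K+1)$ if $K\ge9$.*

The guarantee depends neither on the number of groups nor on the number of decisions. For tasks of small value, a better guarantee comes from maximizing the geometric mean of the class recalls.

**Theorem 2.** *For every $P$, a fair $[K]$-valued $T$ maximizing $\prod_yP(T=y\mid Y=y)$ exists and satisfies $U(T,u)\ge U^*(u)/\sqrt K$ for every task $u$.*

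### 3.2 Independent case

Let $\tilde Y$ be a *posterior draw*, sampled from $p_X$ with fresh noise. Under (M) and (C) it is fair, because
$$P(\tilde Y=y\mid A)=\mathbb E[p_X(y)\mid A]=P(Y=y\mid A)=\pi(y).$$
Mixing it with a second fair representation improves the exponent.

**Theorem 3.** *Suppose that (M) and (C) hold. For every $\varepsilon>0$ there is a finite-valued fair $Z$ such that*
$$U(Z,u)\ge K^{-1/3}\,U^*(u)^{5/3}-\varepsilon\quad\text{for every task }u.$$
*In particular, $\Delta(P)\le1-K^{-1/3}$ if $K\ge5$.*

### 3.3 Gaussian representations

**Proposition 1.** *Suppose that the law of $X$ has no atoms. For every finite-valued fair $T$ and every $d\ge1$, there is a measurable $R:\mathbb R^p\to\mathbb R^d$ such that $R(X)\sim N(0,I_d)$, $R(X)\perp A$, and $U(R(X),u)\ge U(T,u)$ for every task $u$.*

For such $X$, the guarantees of Theorems 1–3 are therefore available within the feasible set of the constrained FSRL problem. We make no claim about the smoothness of $R$.

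## 4 Lower Bound Analysis

**Theorem 4.** *Let $q$ be a prime power and $\varepsilon\in(0,1)$.*

*(a) For $K=q^2$ there is a law satisfying (M), and also a law satisfying (C), under which every fair $Z$ has a task $u$ with*
$$U^*(u)\ge1-\varepsilon,\qquad U(Z,u)\le\frac2{q+1}+\varepsilon.$$

*(b) For $K=q^3$ there is a law satisfying both (M) and (C) under which every fair $Z$ has a task $u$ with*
$$U^*(u)\ge1-\varepsilon,\qquad U(Z,u)\le\frac2q+\varepsilon.$$

*(c) For $K=q^2+1$ there is a law satisfying both (M) and (C) under which every fair $Z$ has a task $u$ with*
$$U^*(u)>0,\qquad U(Z,u)\le\Big(\frac2{q+1}+\varepsilon\Big)U^*(u).$$

In part (a) the classes are the points of an affine plane, and a task asks for the line through $Y$ in a prescribed direction. Part (b) uses planes in three dimensions. Part (c) shows that Theorem 2 is optimal within a factor of two, even under both conditions. In particular, $U^*(u)^{5/3}$ cannot be replaced by $U^*(u)$ in Theorem 3.

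Let $\Delta_K$ be the supremum of $\Delta(P)$ over all laws with $Y\in[K]$. A superscript restricts the supremum to laws satisfying the named conditions.

**Corollary 1.** *Let $q$ be a prime power. If $K=q^2\ge9$, then*
$$\Delta_K=\Delta_K^{\rm M}=\Delta_K^{\rm C}=\frac{\sqrt K-1}{\sqrt K+1}.$$
*If $K=q^3$, then*
$$K^{-1/3}\le1-\Delta_K^{\rm MC}\le2K^{-1/3}.$$
*As $K\to\infty$ through all integers, the first three quantities equal $1-(2+o(1))K^{-1/2}$, and the last display holds with $2+o(1)$ in place of $2$.*

The first two statements combine Theorems 1, 3 and 4. The last follows from the same theorems, because each supremum is nondecreasing in $K$ and the ratio of consecutive primes tends to one.

## 5 Examples with an Observed Attribute

The laws in Theorem 4 have very many groups, and their analysis relies on exact fairness. The next examples need neither feature, at the cost of a constant or logarithmic factor.

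**Example 2.** Let $q$ be a prime power. Let $Y$ and $A$ be independent and uniform on $\mathbb F_q^3$ and $\mathbb F_q$. The predictor $X$ records $A$ and the line through $Y$ with direction $v_A=(1,A,A^2)$. There are $K=q^3$ classes and $q$ groups, and both (M) and (C) hold. This family of lines is familiar from extremal graph theory (Wenger, 1991).

**Example 3.** Let $(A,I)$ be uniform on $[m]\times[n]$ and let $X=Y=(A,I)$. Here $K=mn$, and the encoder observes both the response and the attribute.

We measure the disclosure of an arbitrary representation by
$$\operatorname{Acc}(Z)=\mathbb E\max_aP(A=a\mid Z),$$
the best probability of guessing $A$ from $Z$.

**Theorem 5.** *In each example, every representation $Z$, fair or not, has a task $u$ with $U^*(u)=1$ and*
$$U(Z,u)\le\begin{cases}8\operatorname{Acc}(Z)&\text{in Example 2},\\ (\log n+2m/n)\operatorname{Acc}(Z)&\text{in Example 3}.\end{cases}$$

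Each of these tasks can be solved without error and without any disclosure. Yet in Example 2, every fair representation has value at most $8K^{-1/3}$ on one of them. A representation with value at least $1/2$ on all of them lets an observer guess $A$ with probability at least $1/16$, however large $q$ is. Conditionally on the training sample, this applies to the output of FSRL for all tuning parameters.

In Example 3, take $n\ge2$ and $m=\lceil n\log n\rceil$. The bound for fair representations is then at most $3/n=O(\sqrt{\log K/K})$. So the square-root exponent also holds, up to a logarithmic factor, in the setting of He et al. (2021).

All our examples can be given a density on $[0,1]^p$. Replace each value of $X$ by an independent uniform point in its own box. This does not change the attainable laws of $(Z,Y,A)$.

## 6 Conclusion

A single fair representation can lose almost the whole value of a task, even when the response is independent of the sensitive attribute and the task has a perfect fair solution. On tasks with perfect fair solutions, value $2/(\sqrt K+1)$ can always be guaranteed, and value arbitrarily close to $K^{-1/3}$ can be guaranteed under both independence conditions. Neither exponent can be improved.

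These are worst-case population results, and the hard tasks have many possible decisions. They do not concern the rate at which the FSRL objective can be optimized from data. We have not determined the constant in the cube-root law, which lies between 1 and 2, or the value of $\Delta_K$ for $K<9$. We also do not know whether the logarithmic factor is necessary when $A$ is observed.

# Appendix

## A Technical Results

The upper bounds use the optimality condition for log-optimal portfolios (Bell and Cover, 1980), in the following form.

**Lemma A.1.** *Let $\mathcal C$ be a convex set of measurable $[0,1]$-valued functions on a space with probability measure $\mu$. Suppose that some member is bounded away from zero. Then $\int\log r\,d\mu$ attains its maximum on the $L^2(\mu)$-closure of $\mathcal C$. Every maximizer $r^*$ is positive almost everywhere and satisfies $\int r/r^*\,d\mu\le1$ for all $r\in\mathcal C$.*

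*Proof.* The closure is convex and weakly compact. The functional is concave and, by Fatou's lemma, upper semicontinuous in norm, so it is weakly upper semicontinuous. Its maximum is thus attained and finite. For $0<t\le1/2$, optimality gives
$$\int t^{-1}\log(1-t+t\,r/r^*)\,d\mu\le0.$$
The integrand is at least $-2\log2$ and tends to $r/r^*-1$ as $t\downarrow0$. Apply Fatou's lemma. ∎

The conditional probability vectors of fair $[K]$-valued representations form a bounded closed convex subset of $L^2(P_X)^K$, which is weakly compact. Hence the attainable joint laws of $(T,Y)$ form a compact convex set, and no closure is needed in the next two proofs. An independent uniform $T$ supplies the member bounded away from zero.

### A.1 Proof of Theorem 1

Put $\kappa=\sqrt K$ and $N(t,y)=P(T=t,Y=y)$. The weights in (1) sum to
$$1+\frac{K-1}{(\kappa+1)^2}=\frac{2\kappa}{\kappa+1}.$$
Fix a task $u$ and a fair rule $D$. A draw $T'$ from $p_D$ is fair, and $P(T'=t,Y=y)=\mathbb E[p_D(t)p_D(y)]$. Lemma A.1, with $\mu$ proportional to the weights, gives
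$$H:=\mathbb E\sum_{t,y}\frac{\pi(t)w(t,y)^2p_D(t)p_D(y)}{N(t,y)}\le\frac{2\kappa}{\kappa+1}.$$

On observing $T=t$, draw a decision from the law of $D$ given $Y=t$. Posterior sampling of this kind is a standard source of quadratic guarantees; see Barnum and Knill (2002). The resulting expected utility is
$$G=\mathbb E\sum_{t,y}\frac{N(t,y)}{\pi(t)}\,p_D(t)\,u(y,D).$$
By the Cauchy–Schwarz inequality,
$$\sqrt{GH}\ge\mathbb E\sum_y\sqrt{p_D(y)u(y,D)}\sum_tp_D(t)w(t,y).$$
The inner sum satisfies
$$\sum_tp_D(t)w(t,y)=\frac{1+\kappa p_D(y)}{\kappa+1}\ge\frac{2\sqrt{\kappa p_D(y)}}{\kappa+1}.$$
Since $\sqrt u\ge u$, we obtain $\sqrt{GH}\ge\frac{2\sqrt\kappa}{\kappa+1}\mathbb E\,u(Y,D)$. The bound on $H$ yields
$$U(T,u)\ge G\ge\frac2{\kappa+1}\{\mathbb E\,u(Y,D)\}^2.$$
Take the supremum over $D$. If $K\ge9$, the function $\theta-2\theta^2/(\sqrt K+1)$ is nondecreasing on $[0,1]$, and its value at $1$ is the stated bound on $\delta(T)$. ∎

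### A.2 Proof of Theorem 2

Put $g(y)=P(T=y\mid Y=y)$. Fix a fair rule $D$, and set
$$V(k\mid y)=P(D=k\mid Y=y),\qquad c_k=\max_y\frac{V(k\mid y)}{g(y)}.$$
When $D=k$, let $T'$ be a class attaining this maximum. Then $T'$ is fair, and Lemma A.1 with $\mu$ uniform on $[K]$ gives
$$\sum_kc_k=\sum_y\frac{P(T'=y\mid Y=y)}{g(y)}\le K.$$
The probability vector $\nu$ proportional to $(c_k)$ therefore satisfies $\nu(k)\ge V(k\mid y)/\{Kg(y)\}$ for all $k,y$.

Draw a decision from $\frac12V(\cdot\mid T)+\frac12\nu$. Given $Y=y$, it equals $k$ with probability at least
$$\frac12\Big\{g(y)+\frac1{Kg(y)}\Big\}V(k\mid y)\ge\frac{V(k\mid y)}{\sqrt K}.$$
Multiply by $\pi(y)u(y,k)$, sum, and take the supremum over $D$. ∎

### A.3 Proof of Theorem 3

**The representation.** For a finite-valued fair $T$, define
$$r_T(x,y)=\mathbb E[p_T(y)\mid X=x].$$
These functions form a convex set, since one may choose between two representations by an independent coin and report the coin as well. A constant $T$ gives $r_T(x,y)=\pi(y)$. Apply Lemma A.1 with $\mu$ the law of $(X,Y)$, and let $r^*$ be a maximizer.

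We have $\mathbb E[1/p_X(Y)]\le K$. By dominated convergence there is thus a finite-valued fair $T$ with
$$\mathbb E\frac{|r_T(X,Y)-r^*(X,Y)|}{p_X(Y)}\le\varepsilon.\tag{2}$$
Let $Z$ report a fair coin and, according to its outcome, either $\tilde Y$ or $T$. Then $Z$ is fair.

**Five random variables.** Fix a task $u$ and a fair rule $D$, with noise independent of that of $Z$. Put $v=u(Y,D)$ and
$$\xi_1=v\,p_X(Y),\quad \xi_2=\frac{v\,\pi(Y)}{p_D(Y)},\quad \xi_3=\frac{v\,r^*(X,Y)}{p_X(Y)},\quad \xi_4=\frac{p_D(Y)}{r^*(X,Y)},\quad \xi_5=\frac1{\pi(Y)}.$$
All denominators are positive almost surely, and $\prod_i\xi_i=v^3$. Write $s_i=\mathbb E\xi_i$.

Clearly $s_5=K$. Since $\mathbb E[p_D(Y)\mid X,Y]=r_D(X,Y)$, Lemma A.1 gives $s_4\le1$. Hölder's inequality now gives
$$Ks_1s_2s_3\ge(\mathbb Ev^{3/5})^5\ge(\mathbb Ev)^5.\tag{3}$$

**Three prediction functions.** First, given $\tilde Y$, choose a decision maximizing $u(\tilde Y,\cdot)$. Counting only the event $\tilde Y=Y$ shows that $U(\tilde Y,u)\ge s_1$.

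Second, ignore the representation and output an independent copy of $D$. This gives
$$U(Z,u)\ge\mathbb E\sum_y\pi(y)u(y,D)\ge s_2.$$

Third, given $T$, draw a fresh $X'$ from the conditional law of $X$ given $T$, and apply the rule $D$ to $X'$ to obtain $D'$. The triple $(T,X',D')$ has the law of $(T,X,D)$, and $D'\perp Y\mid T$. Using also $T\perp D\mid X$ and (2),
$$U(T,u)\ge\mathbb E\sum_yp_T(y)u(y,D)=\mathbb E\sum_yr_T(X,y)u(y,D)\ge\mathbb E\frac{v\,r_T(X,Y)}{p_X(Y)}\ge s_3-\varepsilon.$$

Combining the three bounds with (3),
$$U(Z,u)+\varepsilon\ge\max\Big\{s_2,\frac{s_1+s_3}2\Big\}\ge(s_1s_2s_3)^{1/3}\ge K^{-1/3}(\mathbb Ev)^{5/3}.$$
Take the supremum over $D$. For $K\ge5$, the function $\theta-K^{-1/3}\theta^{5/3}$ is nondecreasing on $[0,1]$, which gives the bound on $\Delta(P)$. ∎

### A.4 Proof of Proposition 1

We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite atomless measures $\mu_i$, and finitely many nonnegative measurable functions $\phi_t$ summing to one, there is a measurable partition $(E_t)$ with $\mu_i(E_t)=\int\phi_t\,d\mu_i$ for all $i,t$.

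Apply it to the measures $P(X\in\cdot\,,Y=y,A=a)$, with $\phi_t(x)=P(T=t\mid X=x)$. This gives a function $T_0(X)$ such that $(T_0,Y,A)$ has the law of $(T,Y,A)$.

Next apply it repeatedly within each cell, with $\phi_1=\phi_2=1/2$. This produces an infinite sequence of independent fair bits that are functions of $X$ and are independent of $(T_0,Y,A)$. Split them into $d$ independent uniform variables $\zeta_1,\dots,\zeta_d$.

Order the values of $T$. On $\{T_0=t\}$, replace $\zeta_1$ by $P(T<t)+\zeta_1P(T=t)$. The resulting vector is uniform on $[0,1]^d$, is independent of $A$, and determines $T_0$ almost surely. Apply the standard normal quantile function to each coordinate. ∎

### A.5 Proof of Theorem 4

We first show that the fair representations can essentially be prescribed. The idea of using a product of simplices to make measurements incompatible comes from general probabilistic theories; see Jenčová (2018).

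**Lemma A.2.** *Let $(S,Y_0)$ be finite-valued, with $Y_0\in[K]$. Let $Z_1,\dots,Z_J$ be finite-valued representations of $S$, and write $U_0$ for values in this model. For each $\varepsilon\in(0,1)$ there is a finitely supported law of $(X,Y,A)$ with the following properties.*

*(i) For every task, $U^*(u)\ge(1-\varepsilon)\max_jU_0(Z_j,u)$.*

*(ii) For every fair $Z$ there is a probability vector $(\beta_j)$ such that $U(Z,u)\le\sum_j\beta_jU_0(Z_j,u)+\varepsilon$ for every task.*

*The law can be chosen to satisfy (M), or to satisfy (C). If one of the $Z_j$ is a posterior draw of $Y_0$ given $S$, it can be chosen to satisfy both.*

*Proof.* Let $\mathcal S$ be the support of $S$, let $\Omega$ be the product of the sets of values of the $Z_j$, and put $\mathcal X=\mathcal S\sqcup\Omega$. Define functions on $\mathcal X$ by
$$f_{j,t}(s)=P(Z_j=t\mid S=s)\quad(s\in\mathcal S),\qquad f_{j,t}(\omega)=\mathbf 1\{\omega_j=t\}\quad(\omega\in\Omega).$$
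For each $j$ we have $\sum_tf_{j,t}=1$. Let $\mathcal F$ be the span of these functions. Let $h_1,\dots,h_r$, with $r\ge1$, span its orthogonal complement for counting measure. Since $1\in\mathcal F$, each $h_b$ sums to zero.

Let $(X,Y)$ have the law of $(S,Y_0)$ with probability $1-\varepsilon$, and a law $Q$ otherwise. Let $A$ take values in $[r]\times\{+,-\}$, with
$$P\{X=x,Y=y,A=(b,\pm)\}=\frac1{2r}\big\{P(X=x,Y=y)\pm\eta\,h_b(x)\gamma(y\mid x)\big\}.$$
We make one of three choices.

- For (M), take $Q$ uniform on $\mathcal X\times[K]$ and $\gamma(y\mid x)=1/K$. Summing over $x$ proves (M).
- For (C), take the same $Q$ and $\gamma(y\mid x)=P(Y=y\mid X=x)$. The joint law then factorizes as (C) requires.
- For both, suppose that $Z_1$ is the posterior draw. Under $Q$, let $X$ be uniform on $\Omega$ and let $Y$ be its first coordinate. Take $\gamma(y\mid x)=P(Y=y\mid X=x)$, so that (C) holds. Now $\gamma(y\mid\cdot)=f_{1,y}\in\mathcal F$, so summing over $x$ also proves (M).

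In each case the probabilities are nonnegative for small $\eta>0$, and every $x\in\mathcal X$ has positive probability. Moreover $A$ is uniform, and
$$\mathbb E[f(X)\mid A=(b,\pm)]=\mathbb Ef(X)\pm\eta\sum_xf(x)h_b(x).\tag{4}$$
By (4), the representation with conditional probabilities $(f_{j,t})_t$ is fair. This proves (i).

Now let $Z$ be fair, and let $f_z(x)$ be the density of $Z$ given $X=x$ with respect to $P_Z$. By (4), $f_z$ is a nonnegative member of $\mathcal F$ for almost every $z$. Write
$$f_z=\sum_{j,t}c_{j,t}(z)f_{j,t},$$
with coefficients chosen linearly in $f_z$. Because $\Omega$ is a full product,
$$\sum_j\min_tc_{j,t}(z)=\min_\Omega f_z\ge0.$$
Replace $c_{j,t}$ by $c_{j,t}-\min_{t'}c_{j,t'}+J^{-1}\min_\Omega f_z$. This leaves $f_z$ unchanged and makes all coefficients nonnegative. They remain bounded and measurable in $z$.

Let $\bar c_{j,t}=\int c_{j,t}\,dP_Z$. Then $\sum_j\bar c_{j,\omega_j}=1$ for every $\omega\in\Omega$. Hence $\bar c_{j,t}=\beta_j$ does not depend on $t$, and $\sum_j\beta_j=1$. The component $Q$ contributes at most $\varepsilon$ to any expected utility, so
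$$\begin{aligned}U(Z,u)&\le\varepsilon+\int\max_k\mathbb E[f_z(S)u(Y_0,k)]\,dP_Z(z)\\&\le\varepsilon+\sum_j\beta_j\sum_t\max_k\mathbb E[f_{j,t}(S)u(Y_0,k)].\end{aligned}$$
The sum over $t$ is $U_0(Z_j,u)$, which proves (ii). ∎

In each part below, we give a finite family of tasks and bound the average value of every prescribed representation. By (ii), each fair $Z$ then obeys the same bound, plus $\varepsilon$, on at least one task. The lower bound on $U^*$ comes from (i).

**Part (a).** Let $S=Y_0$ be uniform on $\mathbb F_q^2$. For each of the $q+1$ directions $j$, let $Z_j$ be the line through $S$ with that direction. The decisions of task $u_j$ are the lines $L$ with direction $j$, and $u_j(y,L)=\mathbf 1\{y\in L\}$.

Nonparallel lines meet in one point. Thus $U_0(Z_i,u_j)$ is $1$ if $i=j$ and $1/q$ otherwise. Its average over $j$ is $2/(q+1)$.

**Part (b).** Let $Y_0$ be uniform on $\mathbb F_q^3$, and let $S$ be a uniformly chosen line through $Y_0$. For each of the $q^2+q+1$ directions $j$, let $Z_j$ be a plane containing $S$ and parallel to $j$, chosen uniformly if there are several. The decisions of task $u_j$ are the planes $H$ parallel to $j$, and $u_j(y,H)=\mathbf 1\{y\in H\}$. Then $U_0(Z_j,u_j)=1$.

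By translation invariance, $Y_0$ is uniform on $H$ given $Z_i=H$. The proportion of directions parallel to $H$ is $(q+1)/(q^2+q+1)<1/q$. For any other direction, an allowed plane contains at most a fraction $1/q$ of $H$. So the average of $U_0(Z_i,u_j)$ over $j$ is at most $2/q$.

We also prescribe the posterior draw $Z_0$, which is a uniform point of $S$. Given $Z_0=t$, the response equals $t$ with probability $1/q$. It equals any given other point with probability $1/\{q(q^2+q+1)\}\le q^{-3}$. Every plane therefore has conditional probability at most $2/q$, and $U_0(Z_0,u_j)\le2/q$.

**Part (c).** Keep $S$, $Z_j$ and $u_j$ from part (a), and add a class $*$ on which all utilities vanish. Independently of $S$, set $Y_0=S$ with probability $\tau=1/(q+1)$, and $Y_0=*$ otherwise. Then $U_0(Z_j,u_j)=\tau$, and each $Z_i$ has average value $2\tau/(q+1)$.

The posterior draw, which we also prescribe, reveals $S$ with probability $\tau$ and is otherwise uninformative. On each task its value is
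$$\tau\Big\{\tau+\frac{1-\tau}q\Big\}=\frac{2\tau}{q+1}.$$
Apply Lemma A.2 with a sufficiently small parameter in place of $\varepsilon$. ∎

### A.6 Proof of Theorem 5

**A common reduction.** In both examples each group has $n$ disjoint cells of classes, all of size $s$. The predictor is $X=(A,B)$, where $B$ is a uniform cell of group $A$, and $Y$ is uniform on $B$. In Example 2 the cells are lines, with $n=q^2$ and $s=q$. In Example 3 they are singletons.

Number the cells of each group $b$ as $C_{b,1},\dots,C_{b,n}$, using independent uniform permutations $\sigma=(\sigma_b)$. Define
$$u_\sigma(y,k)=\mathbf 1\Big\{y\in\bigcup_bC_{b,k}\Big\},\qquad k\in[n].$$
The number of the observed cell is uniform in every group, and reporting it always earns utility one. Hence $U^*(u_\sigma)=1$ for every $\sigma$. Put
$$\Lambda=\max_{(B_a)}\ \frac1s\,\mathbb E_\sigma\max_k\sum_{a,b}|B_a\cap C_{b,k}|,$$
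where the outer maximum is over choices of one cell $B_a$ from each group.

Given $Z=z$, draw each $B_a$ from the law of $B$ given $(A,Z)=(a,z)$, choosing it arbitrarily if $P(a\mid z)=0$. Then
$$P(Y=y\mid Z=z)\le\max_aP(a\mid z)\cdot\frac1s\,\mathbb E\sum_a\mathbf 1\{y\in B_a\}.$$
Use $u_\sigma(y,k)\le\sum_b\mathbf 1\{y\in C_{b,k}\}$, move the maximum over $k$ inside the expectation, and average over $z$ and $\sigma$. This gives
$$\mathbb E_\sigma U(Z,u_\sigma)\le\Lambda\operatorname{Acc}(Z).$$
It remains to bound $\Lambda$. By Jensen's inequality, for identically distributed $W_1,\dots,W_n$ and $\lambda>0$,
$$\mathbb E\max_kW_k\le\lambda^{-1}\big(\log n+\log\mathbb Ee^{\lambda W_1}\big).\tag{5}$$

**Example 3.** For each $k$, the double sum in $\Lambda$ is binomial with parameters $m$ and $1/n$. Inequality (5) with $\lambda=1$ gives $\Lambda\le\log n+(e-1)m/n$.

**Example 2.** Fix the lines $(B_a)$, and put
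$$F=\sum_a\mathbf 1_{B_a},\qquad W_{b,k}=\sum_{y\in C_{b,k}}F(y).$$
Lines with different directions share at most one point. Therefore $0\le W_{b,k}\le2q$ and $\|F\|^2\le2q^2$, where the norm is for counting measure. For fixed $k$, the $q$ variables $W_{b,k}$ are independent, and each has mean one.

Let $F_0=F-1/q$, which sums to zero. Let $\Pi_b$ be the operator that averages along lines with direction $v_b$. Then
$$\operatorname{Var}(W_{b,k})=q^{-1}\|\Pi_bF_0\|^2.$$
The operator $\Pi_b$ fixes the additive character indexed by $\xi\in\mathbb F_q^3$ if $\xi\cdot v_b=0$, and annihilates it otherwise. For $\xi\ne0$, the polynomial $\xi_1+\xi_2b+\xi_3b^2$ has at most two roots. Parseval's identity thus gives
$$\sum_b\operatorname{Var}(W_{b,k})\le\frac2q\|F_0\|^2\le4q.$$

Bennett's (1962) bound applies to a sum $W$ of independent centered variables, each at most $M$, with total variance at most $V$. It states that
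$$\log\mathbb Ee^{\lambda W}\le VM^{-2}(e^{\lambda M}-1-\lambda M),\qquad\lambda>0.$$
Take $W=\sum_b(W_{b,k}-1)$, $M=2q$, $V=4q$ and $\lambda=(\log q)/(2q)$. The right side is then at most one. By (5) with $n=q^2$,
$$\Lambda\le\frac1q\Big\{q+\frac{2q\,(2\log q+1)}{\log q}\Big\}=5+\frac2{\log q}<8.\qquad∎$$
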